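# The Secret Key–Private Key Capacity Region for Four Terminals Need Not Be a Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous generation of a secret key (SK) and a private key (PK) from correlated finite sources is studied under unlimited public discussion. All terminals share the SK. Two designated terminals share the PK, which is also concealed from the pooled observations of the others. For three terminals, Zhang, Lai, Liang and Wang proved that the capacity region is always a polygon with at most six corners. We show that no description by finitely many linear inequalities extends to four terminals. For an explicit family of sources, the smallest built from seven fair bits, the capacity region is determined to within half a bit and is shown to have infinitely many extreme points. We further show that every concave curve with slopes in $[-2,0]$ is approximated arbitrarily well, after scaling and a horizontal shift, by the boundary of a four-terminal region. The shift cannot in general be removed. The main technique is a converse that attributes the messages of the two designated terminals to two different source realizations. It holds for any number of rounds.

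## 1. Introduction

Key generation from correlated sources by public discussion goes back to Maurer [1] and to Ahlswede and Csiszár [2]. Csiszár and Narayan [3] found the capacity of a single key for any number of terminals when the eavesdropper sees only the discussion. They also treated a key that is concealed from some of the cooperating terminals. Both capacities are values of linear programs whose data are joint entropies.

Ye and Narayan [4] asked for two keys at once. In their model, three terminals generate a common SK, while two of them generate a PK that is concealed from the third. They gave an outer bound consisting of four linear inequalities. Zhang, Lai, Liang and Wang [5] proved that this bound is always achievable, and proposed networks with more than three terminals as future work. A polygonal answer was later found for certain four-terminal cellular models, where the cut-set bounds are tight [6]. Curved tradeoffs are familiar when the rate of discussion is limited [7, 8]. To our knowledge, no SK-PK capacity region under unlimited discussion was known to be other than a polygon.

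We add to the model of [5] one more terminal that is excluded from the PK, and obtain three results.

1. There are explicit sources for which giving up $\delta$ bits of PK rate, starting from the PK capacity, gains $\Theta(\sqrt\delta)$ bits of SK rate (Theorem 2). Finitely many linear inequalities therefore cannot describe the region, even if their coefficients depend arbitrarily on the source.
2. The sloping part of the boundary can approximate any concave curve with slopes in $[-2,0]$, up to scaling and a horizontal shift (Theorem 3 and Corollary 1). With three terminals, the only finite slopes are $0$, $-1$ and $-2$.
3. For every four-terminal source, the sum capacity exceeds the PK capacity by at most nine times the length of the flat top of the region (Theorem 4). Hence some shift is necessary in the second result.

The closest earlier work on the underlying obstacle concerns secure omniscience. Vippathalla, Chan, Kashyap and Zhou [9] showed that exchanging observations can use up all secrecy even when a key of positive rate exists, provided that at most two messages are sent. We need a quantitative bound for arbitrarily many messages. Our converse combines the total correlation argument behind [3, 4] with the cut-and-paste idea of communication complexity (see [10]) and a sequential coupling in the manner of Marton [11]. Ruling out a polygon by a quadratic tangency follows Matúš's argument for the entropy region [12].

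Section 2 describes the model and Section 3 states the results. Sections 4 and 5 prove the inner and outer bounds for our sources. Section 6 proves Theorem 4, and Section 7 concludes.

## 2. System Model

Four terminals $\mathcal X,\mathcal Y,\mathcal Z,\mathcal W$ observe the respective components of $n$ i.i.d. copies of finite random variables $(X,Y,Z,W)$. We call $\mathcal X,\mathcal Y$ the *insiders* and $\mathcal Z,\mathcal W$ the *outsiders*.

The terminals take turns on a noiseless public channel. The transmission $F_t$ in slot $t$ takes finitely many values. It is a function of the speaker's observation, its independent local randomness, and $F^{t-1}=(F_1,\dots,F_{t-1})$. The rates are unrestricted, and the number of rounds may depend on $n$. The whole transcript is $\mathbf F$. Logarithms are to base 2, and $h$ is the binary entropy function.

**Definition 1.** A pair $(K_S,K_P)$ is an $\epsilon$-(SK, PK) if the following hold.

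- Every terminal recovers $K_S$, and both insiders recover $K_P$, with error probability less than $\epsilon$. Each uses its own observation, its own randomness and $\mathbf F$.
- The keys are concealed:
$$I(K_S;\mathbf F)<n\epsilon,\qquad I(K_P;\mathbf F,Z^n,W^n)<n\epsilon .$$
- Each key $K$, with alphabet $\mathcal K$, satisfies $H(K)\ge\log|\mathcal K|-n\epsilon$.

**Definition 2.** A nonnegative pair $(R_S,R_P)$ is achievable if, for every $\epsilon>0$ and all large $n$, there is an $\epsilon$-(SK, PK) with $H(K_S)>n(R_S-\epsilon)$ and $H(K_P)>n(R_P-\epsilon)$. The set of achievable pairs is the capacity region $\mathcal C$.

Deleting $\mathcal W$ gives the model of [4, 5], with local randomness allowed. The region is compact, and it is convex by time sharing. We describe its boundary by
$$S(p)=\max\{s:(s,p)\in\mathcal C\},\qquad P(s)=\max\{p:(s,p)\in\mathcal C\}.$$

## 3. Main Results

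### 3.1 Preliminaries

We first recall the three-terminal result.

**Theorem 1** ([4, 5]). *For three terminals, the SK-PK capacity region consists of the nonnegative pairs satisfying*
$$R_S\le I(Z;X,Y),\qquad R_P\le I(X;Y|Z),$$
$$R_S+R_P\le\min\{I(X;Y,Z),\,I(Y;X,Z)\},$$
$$2R_S+R_P\le H(X)+H(Y)+H(Z)-H(X,Y,Z).$$

All our four-terminal examples belong to one family. Fix integers $1\le a_i\le k_i$ for $i=1,\dots,m$, and put
$$\ell=\sum_{i=1}^m 2^{a_i}k_i .$$
Let the following variables be uniform and mutually independent:

- a *switch* $E=(E(1),\dots,E(m))$, where $E(i)\in\{0,1\}^{a_i}$;
- a collection $T$ of $m$ *tables*, where table $i$ has a $k_i$-bit entry $T(i,e)$ for each $e\in\{0,1\}^{a_i}$;
- two strings $V,W\in\{0,1\}^\ell$.

The entries $T(i,E(i))$ are called *selected*. The *table source* with these parameters is
$$
\begin{aligned}
X&=(E,\ \text{the unselected entries},\ V\oplus W),\\
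Y&=(E,\ \text{the selected entries},\ V\oplus W),\\
Z&=(T,V),
\end{aligned}
$$
with $\mathcal W$ observing $W$. The switch is independent of $(Z,W)$, and $(E,Z,W)$ determines all four observations.

### 3.2 Main Theorems

A one-bit switch already gives a region that is not a polygon.

**Theorem 2.** *Consider the table source with $m=1$, $a_1=1$ and $k_1=k\ge1$. Every achievable pair has $R_P\le1$, and for every $\beta\in[0,1]$,*
$$
\frac{k(3+\beta)}2\ \le\ S\!\left(h\Big(\frac{1-\beta}2\Big)\right)\ \le\ \frac{k(3+\beta)}2+\frac12\min\{1,7\beta\}. \tag{1}
$$
*In particular, $S(1)=3k/2$ and $S(1-\delta)=3k/2+\Theta(\sqrt\delta)$ as $\delta\downarrow0$. Hence $\mathcal C$ is not a polygon.*

To deduce the last assertions from (1), define
$$\psi(x)=1-h\Big(\frac{1-x}2\Big)=\frac1{\ln2}\sum_{r\ge1}\frac{x^{2r}}{2r(2r-1)},\qquad |x|\le1 .$$
This function is even, convex, and increasing on $[0,1]$. Since $\psi(1)=1$, the series gives
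$$\frac{x^2}{2\ln2}\le\psi(x)\le x^2. \tag{2}$$
Thus $\delta=\psi(\beta)$ implies $\beta=\Theta(\sqrt\delta)$. If $\mathcal C$ were a polygon, then $S$ would be piecewise linear and $S(1-\delta)-S(1)$ would be $O(\delta)$.

Larger switches allow the boundary to be prescribed.

**Theorem 3.** *For any table source, let $\mathcal P$ be the polygon of nonnegative pairs satisfying*
$$R_S\le\ell-\frac12\sum_i\theta_ik_i,\qquad R_P\le\sum_i\theta_ia_i$$
*for some $\theta\in[0,1]^m$. Then*
$$\mathcal P\ \subseteq\ \mathcal C\ \subseteq\ \mathcal P+\big(\{0\}\times[0,m]\big).$$

The sloping edges of $\mathcal P$ have slopes $-2a_i/k_i$. The gap of $m$ bits does not grow with $a_i$ or $k_i$. This yields the following corollary, proved in Appendix B.

**Corollary 1.** *Let $\varphi:[0,1]\to[0,\infty)$ be concave, nonincreasing and 2-Lipschitz, with $\varphi(1)=0$. For every $\epsilon>0$ there are a table source and numbers $s_0,\lambda>0$ such that the largest achievable SK rate is $s_0+\lambda$ and*
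$$\left|\frac{P(s)}\lambda-\varphi\Big(\frac{\max\{s-s_0,0\}}\lambda\Big)\right|\le\epsilon\qquad\text{for }0\le s\le s_0+\lambda .$$

The prescribed curve is preceded by an essentially flat part of length $s_0$, which is much larger than $\lambda$ in our construction. The next theorem shows that some flat part is unavoidable. Recall that the PK capacity is $C_P=I(X;Y|Z,W)$ [3].

**Theorem 4.** *For every four-terminal source, every achievable pair satisfies*
$$R_S+R_P\le C_P+9\,S(C_P).$$

For example, the triangle $R_S+2R_P\le1$ is not a limit of scaled four-terminal capacity regions. By Theorem 4, such a limit would contain the point $(1/18,1/2)$.

## 4. Achievability Proof for Theorems 2 and 3

### 4.1 Technical Proof

The schemes use no local randomness. They first give $\mathcal Z$ a secret string in common with each insider. The following lemma turns these strings into an SK.

**Lemma 1.** *For a table source, suppose that a discussion $F_0$, which is a function of $(E^n,T^n)$ of length $O(n)$, has these properties.*

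1. *There are binary strings $A_1,A_2$ of total length $N\le n\ell$, computable from $(T^n,F_0)$, that are jointly uniform and independent of $F_0$.*
2. *Terminal $\mathcal X$ recovers $A_1$, and $\mathcal Y$ recovers $A_2$, with probability $1-o(1)$.*
3. *A function $K_P$ of $E^n$ is uniform and independent of $(T^n,F_0)$.*

*Then one more round yields an $o(1)$-(SK, PK) with this $K_P$ and with $H(K_S)\ge(n\ell+N)/2-1$.*

*Proof.* Let $M=V^n\oplus W^n$ and $u=\lfloor(n\ell-N)/2\rfloor$. Choose four disjoint sets of bit positions, of sizes $|A_1|,|A_2|,u,u$. Write $M_{[i]},V_{[i]},W_{[i]}$ for the restrictions to the $i$th set. The terminals transmit
$$
\begin{aligned}
\mathcal X&:\ A_1\oplus M_{[1]},\ \ M_{[3]}\oplus M_{[4]}, &\qquad \mathcal Y&:\ A_2\oplus M_{[2]},\\
\mathcal Z&:\ V_{[1]},V_{[2]},V_{[3]}, & \mathcal W&:\ W_{[4]}.
\end{aligned}
$$
Set $K_S=(M_{[1]},M_{[2]},M_{[3]})$, which is uniform on $N+u$ bits.

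The insiders observe $K_S$. Terminal $\mathcal W$ obtains it from the message of $\mathcal Z$. Terminal $\mathcal Z$ obtains $M_{[1]},M_{[2]}$ using $A_1,A_2$. It then computes $M_{[4]}$ from $W_{[4]}$, and hence $M_{[3]}$.

Consider first the ideal transcript, in which the true $A_1,A_2$ are used. Given $(F_0,K_S)$, the strings $A_1,A_2,M_{[4]},V_{[1]},V_{[2]},V_{[3]},W_{[4]}$ are independent and uniform. So the ideal transcript is independent of $K_S$. It is also a function of $(Z^n,W^n,F_0)$, which is independent of $K_P$.

The actual transcript has length $O(n)$ and equals the ideal one with probability $1-o(1)$. By Fano's inequality, both leakages are $o(n)$. ∎

We now prove the lower bound in (1). Let $\tau=(1-\beta)/2$, and write $T_j(0),T_j(1)$ for the two entries at time $j$.

**Codebook Generation.** Take a binary linear code of length $n$, covering radius at most $\lfloor\tau n\rfloor$, and dimension at most $n(1-h(\tau))+o(n)$.

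Such codes exist by the greedy argument of [13]. Adding a suitable generator replaces the uncovered fraction of the space by at most its square. If the Hamming ball has volume $v$, then after $i$ steps this fraction is at most $\exp(-2^{i-n}v)$. This is below $2^{-n}$ once $2^i\ge n2^n/v$.

Let $K_P$ be the coset of $E^n$, and let $J^n$ be the sum of $E^n$ and a fixed minimum-weight member of that coset. The map $E^n\mapsto(K_P,J^n)$ is a bijection onto the pairs consisting of a coset and a codeword. Hence $K_P$ is uniform and independent of $(J^n,T^n)$. Moreover, $J^n$ and $E^n$ differ in at most $\lfloor\tau n\rfloor$ positions.

Let $\Lambda$ be a binary matrix with $kn$ columns and $r=k\lfloor\tau n\rfloor+\lceil\sqrt n\rceil$ rows, to be fixed below.

**Encoding and Transmission.** Terminal $\mathcal X$ publishes $J^n$. Terminal $\mathcal Z$ forms
$$B_1=(T_j(1-J_j))_{j\le n},\qquad B_2=(T_j(J_j))_{j\le n},$$
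and publishes $\Lambda B_1$ and $\Lambda B_2$. These messages constitute $F_0$.

**Decoding.** Terminal $\mathcal X$ knows $B_1$, and $\mathcal Y$ knows $B_2$, except at the times when $E_j\ne J_j$. Both know these times. They can decode if $\Lambda$ is injective on the corresponding coordinate subspace, which has dimension at most $k\lfloor\tau n\rfloor$.

For a uniformly random $\Lambda$, injectivity fails with probability at most $2^{-\sqrt n}$, by the union bound. We fix a $\Lambda$ for which the failure probability over $E^n$ obeys this bound.

**Key Generation.** Choose a matrix $L$ with $kn-r$ rows that are linearly independent modulo the row space of $\Lambda$. Put $A_i=LB_i$.

**Analysis of Secrecy and Uniformity.** Given $J^n$, the strings $B_1,B_2$ are independent and uniform. Thus $(A_1,A_2)$ is uniform and independent of $F_0$. Since $F_0$ is a function of $(J^n,T^n)$, the key $K_P$ is independent of $(T^n,F_0)$.

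Lemma 1 applies with $\ell=2k$ and $N=2(kn-r)$. It gives
$$R_S=2k-k\tau=\frac{k(3+\beta)}2,\qquad R_P=h(\tau).$$

**The scheme for Theorem 3.** By time sharing, it suffices to take $\theta\in\{0,1\}^m$. At every time, table $i$ is treated as follows.

- If $\theta_i=0$, terminal $\mathcal X$ publishes $E(i)$. The unselected entries join $A_1$, and the selected entry joins $A_2$.
- If $\theta_i=1$, terminal $\mathcal Z$ publishes the XOR of all entries, from which $\mathcal X$ finds its one missing entry. All entries except the first join $A_1$, and $E(i)$ joins $K_P$.

The retained entries are uniform and independent of the published switches and sums. The unpublished switches are independent of the tables and the published switches. Lemma 1 therefore applies with $N=n(\ell-\sum_i\theta_ik_i)$ and $H(K_P)=n\sum_i\theta_ia_i$. This proves $\mathcal P\subseteq\mathcal C$. ∎

### 4.2 Intuitive Justification of the Tradeoff

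An insider who simply sends the entries it sees lets the outsiders learn about the switch. Help from $\mathcal Z$ avoids this, but costs SK rate.

The codeword $J^n$ gives a slightly biased guess of which insider sees which entry. A bias $\beta$ reduces the required help linearly in $\beta$. It discloses only $\psi(\beta)=\Theta(\beta^2)$ bits per switch.

## 5. Converse Proof for Theorems 2 and 3

### 5.1 Technical Proof

We use the following standard facts, which hold for every source.

**Lemma 2.** *(a) If the speaker in slot $t$ observes $U^n$, then $F_t$ is conditionally independent of $(X^n,Y^n,Z^n,W^n)$ given $(U^n,F^{t-1})$.*

*(b) For every achievable pair there is a sequence of protocols such that*
$$nR_S\le I(U^n;U'^n|\mathbf F)+o(n)$$
*for the observations $U^n,U'^n$ of any two distinct terminals, and*
$$nR_P\le I(X^n;Y^n|Z^n,W^n,\mathbf F)+o(n).$$

*Proof.* See Appendix A. ∎

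Fix a table source, an achievable pair, and such a sequence of protocols. Write $O=(Z^n,W^n)$ and $G=(O,\mathbf F)$. Since $X^n$ is a function of $(E^n,O)$,
$$nR_P\le H(E^n|G)+o(n). \tag{3}$$

Call $\tilde E^n$ a *twin* of $E^n$ if it is jointly distributed with $(E^n,G)$ and $(\tilde E^n,G)$ has the same law as $(E^n,G)$. The coupling may depend on the entire transcript. The next lemma is the main step.

**Lemma 3.** *For any twin, let $d_i=\frac1n\sum_{j=1}^n\Pr\{E_j(i)\ne\tilde E_j(i)\}$. Then*
$$2R_S\le2\ell-\sum_id_ik_i+\frac1nI(\tilde E^n;G|E^n)+o(1). \tag{4}$$

*Proof.* Let $\tilde Y^n$ be the observation that $\mathcal Y$ would have with switch sequence $\tilde E^n$ and the same $O$. Then $(\tilde Y^n,\mathbf F)$ has the law of $(Y^n,\mathbf F)$. Define
$$C=(E^n,\tilde E^n,X^n,\tilde Y^n)$$
and the conditional total correlation
$$D_t=H(C|F^t)+H(Z^n|F^t)+H(W^n|F^t)-H(C,O|F^t).$$
Note that $(C,O)$ and $(E^n,\tilde E^n,O)$ determine each other.

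*Initial value.* The sequences $E^n,Z^n,W^n$ are independent, so
$$D_0=I(C;O)=I(\tilde E^n;O|E^n)+H(X^n,\tilde Y^n|E^n,\tilde E^n).$$
If $E_j(i)\ne\tilde E_j(i)$, the entry $T_j(i,E_j(i))$ appears in neither $X_j$ nor $\tilde Y_j$. Given both switch sequences, $(X^n,\tilde Y^n)$ is therefore described by $V^n\oplus W^n$ and the remaining entries. Counting their bits gives
$$D_0\le I(\tilde E^n;O|E^n)+n\Big(2\ell-\sum_id_ik_i\Big). \tag{5}$$

*One transmission.* We have
$$D_t-D_{t-1}=I(F_t;C,O|F^{t-1})-\sum_{A\in\{C,Z^n,W^n\}}I(F_t;A|F^{t-1}).$$
Keep only one term of the sum: the speaker's observation if an outsider speaks, and $A=C$ otherwise. Then
$$D_t-D_{t-1}\le H(F_t|A,F^{t-1})-H(F_t|E^n,\tilde E^n,O,F^{t-1}). \tag{6}$$

We claim that
$$H(F_t|A,F^{t-1})\le H(F_t|E^n,O,F^{t-1}). \tag{7}$$
If $\mathcal X$, $\mathcal Z$ or $\mathcal W$ speaks, then $A$ contains the speaker's observation, and (7) follows from Lemma 2(a). If $\mathcal Y$ speaks, then
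$$
H(F_t|C,F^{t-1})\le H(F_t|\tilde Y^n,F^{t-1})
=H(F_t|Y^n,F^{t-1})
=H(F_t|E^n,O,F^{t-1}).
$$
The first equality uses the twin property, and the second uses Lemma 2(a).

By (6) and (7),
$$D_t-D_{t-1}\le I(\tilde E^n;F_t|E^n,O,F^{t-1}).$$
Sum over $t$ and add (5). By the chain rule, the final value of $D_t$ is at most
$$n\Big(2\ell-\sum_id_ik_i\Big)+I(\tilde E^n;G|E^n).$$

*Final value.* This value also equals $I(Z^n;W^n|\mathbf F)+I(C;O|\mathbf F)$. The second term is at least $I(X^n;Z^n|\mathbf F)$. By Lemma 2(b), the sum is at least $2nR_S-o(n)$. ∎

The two converses use different twins.

**Converse for Theorem 2.** The bound $R_P\le1$ follows from (3). Suppose that $R_P=1-\psi(\beta)$. Relabel the switch values as $\pm1$, and put
$$\mu_j=\mathbb E[E_j\mid E^{j-1},G].$$
Fix $\epsilon>0$ and let $\gamma=\min\{1,\beta+\epsilon\}$. By (3) and the chain rule, for all large $n$,
$$\frac1n\sum_j\mathbb E\,\psi(\mu_j)=1-\frac1nH(E^n|G)\le\psi(\gamma).$$
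Jensen's inequality and (2) give
$$\frac1n\sum_j\mathbb E|\mu_j|\le\gamma,\qquad\frac1n\sum_j\mathbb E\mu_j^2\le(2\ln2)\gamma^2. \tag{8}$$

Given $G$, we construct the joint law of $(E^n,\tilde E^n)$ one coordinate at a time. Let $\tilde\mu_j$ be the function $\mu_j$ evaluated at $(\tilde E^{j-1},G)$, and set
$$u_j=\frac{\mu_j+\tilde\mu_j}2,\qquad v_j=\frac{\mu_j-\tilde\mu_j}2.$$
Given $G$ and both pasts, draw $(E_j,\tilde E_j)$ from the law $\pi_j$ with
$$\pi_j(\sigma,\sigma)=|u_j|,\qquad \pi_j(1,-1)=\frac{1-|u_j|+v_j}2,\qquad\pi_j(-1,1)=\frac{1-|u_j|-v_j}2,$$
where $\sigma$ is the sign of $u_j$, chosen arbitrarily if $u_j=0$.

These probabilities are nonnegative because $|u_j|+|v_j|=\max\{|\mu_j|,|\tilde\mu_j|\}\le1$. The two coordinates have means $\mu_j$ and $\tilde\mu_j$. Each sequence thus has the conditional law of $E^n$ given $G$, so $\tilde E^n$ is a twin. By (8),
$$1-d_1=\frac1n\sum_j\mathbb E|u_j|\le\gamma. \tag{9}$$

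We next show that
$$I(\tilde E^n;G|E^n)\le n\min\{1,7\gamma\}. \tag{10}$$
The bound $n$ is immediate, so assume $\gamma\le1/2$. Let $Q$ give mass $\gamma/2$ to each equal pair and $(1-\gamma)/2$ to each unequal pair. Then
$$
\chi^2(\pi_j\|Q)=\frac{2u_j^2}\gamma+\frac{(1-|u_j|)^2+v_j^2}{1-\gamma}-1\le\frac{2(u_j^2+v_j^2)}\gamma+2\gamma .
$$
The twin property gives $\mathbb E(u_j^2+v_j^2)=\mathbb E\mu_j^2$. Using the chain rule for divergence, the inequality $D\le(\log e)\chi^2$, and (8), we obtain
$$
\begin{aligned}
I(\tilde E^n;G|E^n)&\le I(E^n,\tilde E^n;G)\le\mathbb E\,D\big(P_{E^n\tilde E^n|G}\,\|\,Q^n\big)\\
&=\sum_j\mathbb E\,D(\pi_j\|Q)\le n(\log e)(4\ln2+2)\gamma<7n\gamma .
\end{aligned}
$$

Substitute (9) and (10) into (4), with $\ell=2k$, and let $n\to\infty$. This gives
$$2R_S\le3k+k\gamma+\min\{1,7\gamma\}.$$
Letting $\epsilon\downarrow0$ proves the upper bound in (1). ∎

**Converse for Theorem 3.** The twin $\tilde E^n=E^n$ in (4) gives $R_S\le\ell$.

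Next take $\tilde E^n$ to be a conditionally independent copy of $E^n$ given $G$. Then
$$I(\tilde E^n;G|E^n)=H(\tilde E^n|E^n)-H(E^n|G). \tag{11}$$
To describe $\tilde E_j(i)$ given $E_j(i)$, one may state whether they differ and, if so, give the new value. Hence
$$H(\tilde E^n|E^n)\le n\Big(m+\sum_id_ia_i\Big). \tag{12}$$

Pass to a subsequence along which $(d_1,\dots,d_m)$ converges, and keep the same notation for the limit. Put $\alpha=\sum_id_ia_i$ and $\kappa=\sum_id_ik_i$, so that $\alpha\le\kappa$. Let $p=R_P-m$.

Since (11) is nonnegative, (3) and (12) give $p\le\alpha$. Substituting (3), (11) and (12) into (4) gives
$$2\ell-2R_S\ge\kappa-\alpha+p. \tag{13}$$

If $p\le0$, then $R_P\le m$ and $(R_S,0)\in\mathcal P$, as required. Otherwise set $\theta_i=d_i\,p/\alpha\in[0,1]$. Then $\sum_i\theta_ia_i=p$, and by (13),
$$\sum_i\theta_ik_i=p+\frac p\alpha(\kappa-\alpha)\le p+\kappa-\alpha\le2\ell-2R_S .$$
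Thus $(R_S,R_P-m)\in\mathcal P$. ∎

### 5.2 Intuitive Justification of the Converse

A large PK means that many switch sequences are consistent with everything the outsiders see. The messages of $\mathcal X$ can then be attributed to one such sequence, and those of $\mathcal Y$ to another.

Wherever the two sequences differ, the mismatched pair of insiders misses a table entry. The transcript is nevertheless one that this weaker pair could have produced, so the SK rate is limited by what the weaker pair knows. The last information term in (4) pays for choosing the two sequences after the discussion. It is paid once, however many rounds are used.

## 6. Proof of Theorem 4

Consider the graph on the four terminals with every edge except $\mathcal X\mathcal Y$. Give $\mathcal Z\mathcal W$ the weight $I(Z;W)$. For an insider $\mathcal U$ observing $U$, give $\mathcal Z\mathcal U$ and $\mathcal W\mathcal U$ the respective weights
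$$\max\{I(Z;U),I(Z;U|W)\},\qquad\max\{I(W;U),I(W;U|Z)\}.$$
Let $w$ be the largest number for which the edges of weight at least $w$ connect all terminals. We prove that
$$R_S+R_P\le C_P+3w\qquad\text{and}\qquad S(C_P)\ge w/3 .$$

**Outer Bound.** By the chain rule,
$$
\begin{aligned}
\Phi_1&:=I(X;Y,Z,W)&&=C_P+I(X;Z)+I(X;W|Z),\\
\Phi_2&:=I(X,W;Y,Z)&&=C_P+I(Z;W)+I(Z;X|W)+I(W;Y|Z),\\
\Phi_3&:=I(Z;X,Y,W)+I(X;Y|W)&&=C_P+I(Z;W)+I(Z;X|W)+I(Z;Y|W).
\end{aligned}
$$
Evaluate these expressions on the length-$n$ sequences, conditioned on $F^t$. By Lemma 2(a), the two cut informations $\Phi_1,\Phi_2$ do not increase with $t$.

The decrease of $\Phi_3$ in slot $t$, with every term conditioned on $F^{t-1}$, is
$$I(F_t;Z^n)+I(F_t;W^n)+I(F_t;X^n|W^n)+I(F_t;Y^n|W^n)-I(F_t;X^n,Y^n,Z^n,W^n).$$
This is nonnegative: by Lemma 2(a), the last term equals $I(F_t;Z^n)$, $I(F_t;W^n)$, $I(F_t;X^n,W^n)$ or $I(F_t;Y^n,W^n)$, according to the speaker.

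By the displayed expansions and Lemma 2(b), each final value is at least $n(R_P+R_S)-o(n)$. Hence $R_S+R_P\le\Phi_i$ for $i=1,2,3$. The same bounds hold after exchanging the insiders or exchanging the outsiders.

By the choice of $w$, there is a cut all of whose edges have weight at most $w$. Up to these exchanges, one side of it is $\{\mathcal X\}$, $\{\mathcal X,\mathcal Y\}$, $\{\mathcal X,\mathcal W\}$ or $\{\mathcal Z\}$. Use $\Phi_1$ in the first two cases, $\Phi_2$ in the third, and $\Phi_3$ in the fourth. In each case $R_S+R_P\le C_P+3w$.

**Encoding and Decoding.** We use the Slepian–Wolf theorem [14]: independent random bin indices of an i.i.d. sequence determine it with probability $1-o(1)$ if their total rate exceeds its conditional entropy given the decoder's side information.

Choose a spanning tree whose three edges have weight at least $w$, and assign a third of the block to each edge. Every edge has an outsider endpoint, which by symmetry we take to be $\mathcal Z$. Let $U$ be the observation of the other endpoint. On this third, proceed as follows.

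- If $w\le I(Z;U)$, terminals $\mathcal Z$ and $\mathcal W$ publish bin indices at rates $H(Z)-w+\epsilon$ and $H(W|Z)+\epsilon$.
- Otherwise $w\le I(Z;U|W)$, and they use rates $H(Z|W)-w+\epsilon$ and $H(W)+\epsilon$.

In both cases the other endpoint recovers the $Z$-sequence. Let the *edge key* be a further bin index of this sequence, of length $\lfloor nw/3\rfloor$. The edge key and the public indices determine both outsider sequences on this third.

**Key Generation.** As in the tree scheme of [15], common endpoints publish two XORs of adjacent edge keys, chosen to link all three. Every terminal then recovers all edge keys, and hence $(Z^n,W^n)$. Let $K_S$ be the first edge key.

Finally, $\mathcal X$ publishes a bin index of $X^n$ at rate $H(X|Y,Z,W)+\epsilon$, so that $\mathcal Y$ recovers $X^n$. Let $K_P$ be a further bin index of $X^n$ at rate $C_P$. Fix the bin assignments so that all the decoding errors vanish, including those used in the next paragraph.

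**Analysis of Secrecy and Uniformity.** The triple $(\mathbf F,K_S,K_P)$ has total length
$$n\big(H(X,Z,W)+3\epsilon\big)+O(1),$$
and it determines $(X^n,Z^n,W^n)$ with probability $1-o(1)$. Its entropy is therefore within $3n\epsilon+o(n)$ of its length. This deficit bounds the nonuniformity of each key, as well as $I(K_S;\mathbf F)$ and $I(K_P;\mathbf F,K_S)$.

Since $H(Z^n,W^n|\mathbf F,K_S)=o(n)$, we also have $I(K_P;\mathbf F,Z^n,W^n)\le3n\epsilon+o(n)$. As $\epsilon$ is arbitrary, $(w/3,C_P)$ is achievable. ∎

## 7. Conclusion

The polygonal form of the SK-PK capacity region in [5] fails once a second terminal is excluded from the PK. With four terminals the region can have infinitely many extreme points. After a flat top, its boundary can approximate any concave curve with slopes in $[-2,0]$.

Theorems 2 and 3 remain true with more insiders or outsiders. Give each new terminal the observation of an existing terminal of the same kind. Our deterministic schemes still work, and merging the duplicates reduces any protocol to a four-terminal one.

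We have not closed the gap of at most half a bit in (1). We also leave open whether arbitrarily steep finite slopes can occur with four terminals.

## Appendix

### A. Proof of Lemma 2

The indicator of the event $F^t=f^t$ is a product of four factors. Each involves only $f^t$ and one terminal's observation and randomness. Given all observations and $F^t$, the local random variables are therefore independent, and the law of each depends only on its owner's observation and $F^t$. This proves (a).

For (b), take $\epsilon_n$-(SK, PK) pairs as in Definition 2 with $\epsilon_n\to0$. Let $K',K''$ be two terminals' estimates of a key $K$. Let $B=\mathbf F$ for the SK and $B=(Z^n,W^n,\mathbf F)$ for the PK. The factorization above and data processing give
$$I(U^n;U'^n|B)\ge I(K';K''|B)\ge H(K|B)-H(K|K')-H(K|K'').$$
By secrecy, uniformity and Fano's inequality, the right side is at least
$$(1-2\epsilon_n)H(K)-n\epsilon_n-2n\epsilon_n^2-2 .$$
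Both assertions follow. ∎

### B. Proof of Corollary 1

Choose integers $m,k$ with $2/m+4/k\le\epsilon$, and put
$$c_i=m\Big[\varphi\Big(\frac{i-1}m\Big)-\varphi\Big(\frac im\Big)\Big].$$
Then $0\le c_1\le\dots\le c_m\le2$. Take the table source with $k_i=k$ and $a_i=\max\{1,\lceil kc_i/2\rceil\}\le k$. Set $\lambda=mk/2$ and $s_0=\ell-\lambda$. By Theorem 3, the largest SK rate is $\ell=s_0+\lambda$.

The upper boundary of $\mathcal P$ is constant on $[0,s_0]$. Because the $a_i$ are nondecreasing, it has height $\sum_{i>j}a_i$ at $s_0+j\lambda/m$, and it is linear between these points. This height differs by at most $m$ from
$$\frac k2\sum_{i>j}c_i=\lambda\,\varphi(j/m).$$
Linear interpolation changes $\lambda\varphi$ by at most $2\lambda/m$, and Theorem 3 adds an error of at most $m$. The total error is at most
$$2m+\frac{2\lambda}m=\lambda\Big(\frac4k+\frac2m\Big)\le\epsilon\lambda .\qquad∎$$
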